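# Iteration Lower Bounds for Interior-point Methods on Staircase Linear Optimization Problems

Claude

*Autonomous unpublished manuscript*

Wide neighborhood predictor-corrector algorithms solve staircase test problems in a number of iterations that hardly grows with the problem size. We show that, for methods based on banded linear algebra, no choice of neighborhood or corrector directions makes this a worst-case guarantee. For every $\epsilon>0$, we construct staircase problems with $n$ variables, stages of polylogarithmic size, a polynomially bounded condition number and a known central starting point. On these problems, every method that works by passes through the stages, sending $n^{o(1)}$ bits from stage to stage in a pass, needs $n^{1/3-\epsilon}$ passes to halve the duality gap. This bound is unconditional and allows randomization. It holds already for estimating the optimal value, and for that task the exponent $1/3$ is optimal when computation within a stage is unrestricted. We also show that polynomial-size circuits need depth $n^{1/2-\epsilon}$ on staircase problems of polylogarithmic width, unless all computations with logarithmic memory admit a polynomial parallel speedup within one fixed polynomial size bound.

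***Keywords**: Linear optimization, Interior-point methods, Wide neighborhood, Staircase problems, Lower bounds.*

## 1. Introduction

Since the work of Karmarkar [14], interior-point methods (IPMs) for linear optimization (LO) have performed far better than their worst-case bounds. Ai and Zhang [2] obtained the bound $O(\sqrt n\log(1/\varepsilon))$ in a wide neighborhood of the central path. Darvay and Takács [6] proved it for another wide neighborhood, and Abedi and Kheirfam [1] added new corrector directions. The experiments in [1] include staircase problems from the collection of Ho and Loute [13]. Their algorithm takes 12 and 15 iterations on scagr7 and scagr25, and 11 and 14 on scsd1 and scsd6.

It is natural to ask whether better directions could give a bound for staircase problems that depends polynomially on the size of a stage and only logarithmically on the number of stages. Structure does reduce the iteration count for some problems with M-matrices [21]. For small treewidth, which includes the staircase case, Dong et al. [9] obtained nearly linear running time, but their method still takes about $\sqrt n$ steps.

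The known lower bounds do not answer this question. The closest is due to Todd and Ye [20]. They proved that a class of long-step methods, which combine the affine-scaling and centering directions, can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. The bounds of Deza et al. [7] and Allamigeon et al. [3] come from the shape of the central path. Shape alone cannot obstruct a halving of the gap in a wide neighborhood (Remark 1). The P-hardness of LO [8] does not exclude an iteration bound that is logarithmic in the accuracy.

We prove three results for staircase problems whose stages have polylogarithmic size.

1. A method that works by passes through the stages, with messages of $n^{o(1)}$ bits, needs $n^{1/3-\epsilon}$ passes to halve the gap, or even to estimate the optimal value (Theorem 1). Directions, scalings, step sizes and neighborhoods are unrestricted, and randomization is allowed.
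2. For polynomially conditioned problems, $n^{1/3}\log^{O(1)}n$ passes suffice for the estimate if computation within a stage is free (Theorem 2).
3. Polynomial-size circuits of depth $n^{1/2-\epsilon}$ for the estimate would speed up all computations with logarithmic memory, within one fixed polynomial size bound (Theorem 3).

Both lower bounds rest on a simulation of $T$ computation steps by a narrow, well-conditioned LO problem with about $T^2$ elementary parts. Checking claims about low-degree polynomials is a technique from interactive proofs [10, 11], whose connection with LO is surveyed in [4]. The main ingredient here is a recursion in which the time index also selects the evaluation point of a fingerprint. The communication argument is of the pointer-chasing type of Nisan and Wigderson [19]. It uses the density-restoring partition of Göös et al. [12], which Mao et al. [16] applied to pointer chasing. Theorem 3 is in the spirit of Condon's strict P-completeness [5].

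Sect. 2 describes the problems and the methods. The construction is given in Sect. 3 and analyzed in Sect. 4. Sect. 5 contains the complexity bounds, and Sect. 6 the conclusions.

We write $e$ for the all-one vector, $xs$ for the componentwise product and $\|\cdot\|$ for the Euclidean norm. A nonnegative array $R$ is regarded as a measure, and $|R|$ is its total mass. The symbol $\log$ denotes the logarithm to base two.

## 2. Preliminaries

We consider primal-dual pairs of the form

$$\min\{e^Tx:\ Ax=Ae,\ x\ge0\},\qquad \max\{(Ae)^Ty:\ A^Ty+s=e,\ s\ge0\},\tag{1}$$

with $x\in\mathbb R^n$. Their optimal value is denoted by $\mathrm{opt}$. The point $(x,y,s)=(e,0,e)$ lies on the central path and has duality gap $n$.

Problem (1) is a *staircase problem of width $w$* if its variables and equations are divided into consecutive stages, with at most $w$ of each in a stage, and the equations of stage $t$ involve only variables of stages $t-1$ and $t$. It is *$c$-regular* if the entries of $A$ lie in $[-1,1]$ and $\|A^Ty\|\ge n^{-c}\|y\|$ for all $y$. In that case $A$ has full row rank and a polynomially bounded condition number.

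An *estimate* of $\mathrm{opt}$ is a number within $n/3$ of it. A feasible pair with gap at most $n/2$ gives an estimate, namely the mean of its two objective values.

**Remark 1.** The Darvay-Takács neighborhood $\mathcal W(\tau,\beta)$ consists of the strictly feasible points with
$$\|(\sqrt{\tau\mu}\,e-\sqrt{xs})^+\|\le\sqrt{\beta\tau\mu},\qquad \mu=x^Ts/n.$$
Join $(e,0,e)$ to the central point with $\mu=1/2$. Since $\sqrt{x_is_i}$ is concave, $xs\ge e/2\ge\mu e/2$ on this segment. Thus, for $\tau\le1/2$, one straight step inside $\mathcal W(\tau,\beta)$ always halves the gap. The difficulty lies in finding its direction.

**Definition 1.** A *sweep method* has one processor for each stage. A processor knows its own equations and the sizes of all stages. It has unlimited memory and computing power, and all processors share random bits. Forward and backward *passes* alternate. In a pass, the processors act in order, and each sends a message of $B$ bits to the next. At the end, the last processor gives the output. The number of passes is measured in the worst case.

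**Remark 2.** Each of the following operations takes $O(1)$ passes with $O(w^2)$ numbers per message:

- an arbitrary componentwise operation, possibly random;
- a multiplication by $A$ or $A^T$;
- computing and broadcasting a sum or a minimum of components;
- solving a system with matrix $A\Theta A^T$, for positive diagonal $\Theta$, by block Cholesky factorization;
- computing the diagonal of $A^T(A\Theta A^T)^{-1}A$.

For the last two operations, note that $A\Theta A^T$ is block tridiagonal and that only the corresponding blocks of its inverse are needed. These operations cover the predictor, the correctors and the neighborhood tests of [1]. They also cover other algebraic transformations of the centering equation, higher-order correctors, and the leverage scores used in [15].

## 3. Construction of the problems

Fix an integer $h\ge2$. In Sects. 3 and 4, constants in $O(\cdot)$ depend only on $h$. Let $\mathbb F$ be a field whose order $q$ is a sufficiently large power of two. Let $g,d,D$ be positive integers with $2\le g\le q^{1/h}$ and $d\le hg$, and put

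$$k=h^2+4h,\qquad L=q^{h^2},\qquad T=L^D,\qquad \eta=\frac1{qL}.\tag{2}$$

### 3.1. Programs

A *state* is a polynomial $a(\xi,\zeta)$ over $\mathbb F$ of degree less than $h$ in $\xi$ and less than $g$ in $\zeta$. Its values on a fixed $h\times g$ grid are its *symbols*. They can be chosen freely and determine $a$. We write symbols as bit strings in a basis of $\mathbb F$ over $\mathbb F_2$.

A *claim* is an assertion $a(\xi,\zeta)=v$ with $\xi,\zeta,v\in\mathbb F$. Fix distinct $\xi_1,\dots,\xi_{2k}\in\mathbb F$. For $\ell\in\{k,2k\}$, a *record* is an element
$$((\zeta_1,v_1),\dots,(\zeta_\ell,v_\ell))\in\Omega_\ell:=(\mathbb F^2)^\ell .$$
We identify it with the set of claims $a(\xi_i,\zeta_i)=v_i$. It is *true for $a$* if all these claims hold, and *false* otherwise. Let $E_a^\ell$ be the uniform probability vector on the records true for $a$. We abbreviate $\Omega=\Omega_{2k}$ and $E_a=E_a^{2k}$.

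We write $\sigma\in\Omega_k$ as $(j,u,j',u')$. Here $j$ lists the first $h^2$ points $\zeta_i$, $u$ lists their values, and $j',u'$ list the remaining points and values. We identify $\mathbb F^{h^2}$ with $\{1,\dots,L\}$. Let $u_j(a)$ be the list of true values for $a$ at the points $j$.

An *instruction* reads the values $\alpha\in\mathbb F^d$ of $d$ specified symbols and replaces $a$ by $a+\phi(\alpha)$. The map $\phi$ from $\mathbb F^d$ to states is arbitrary.

A *program of height $0$* is a sequence of $h$ instructions. Shorter sequences are padded with $\phi=0$. A *program $\Pi$ of height $i\ge1$* is a family of $L^2$ programs $\Pi_{j,u}$ of height $i-1$. It maps $a_0$ to $a_L$, where

$$a_j=\Pi_{j,u_j(a_0)}(a_{j-1}),\qquad j=1,\dots,L.\tag{3}$$

Thus a program of height $D$ executes $T$ programs of height $0$, which we call its *steps*. Its *answer* is the first bit of the final state.

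### 3.2. Linear systems

A *system* consists of nonnegative variables $z$, homogeneous linear equations, a distinguished subvector called the *port*, and a *central solution* $\bar z>0$ whose port is a uniform probability vector.

Systems are built as trees. A node has its own variables, including its port. Its own equations involve only these variables and the ports of its children. The notation $R\in\mathcal S$ means that a new copy of $\mathcal S$ is made a child and its port is equated with $R$. Superscripts on an array $Y(\omega_0,\omega_1,\omega_2)$ denote marginals; for example, $Y^{02}$ is the sum over $\omega_1$.

**(S1) The system $\mathcal L(\zeta,v)$.** Let $f$ range over the $q^{g-1}$ univariate polynomials of degree less than $g$ with $f(\zeta)=v$. Let $G_f$ be the uniform probability vector on the graph of $f$, and let $\bar G$ be the average of these vectors. Let $U$ be the uniform probability vector on $\mathbb F^2$. For $\omega\in\mathbb F^2$, with unit vector $e_\omega$, put
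$$J_\omega=U-\frac{\bar G}{2q}+\frac{e_\omega-U}{4q^2}.$$
The port $R$ satisfies
$$R=\sum_f\lambda_fG_f+\sum_\omega\lambda'_\omega J_\omega.\tag{4}$$
The central solution has $\lambda_f=1/(2q^g)$ and $\lambda'_\omega=q^{-2}$.

**(S2) The system $\mathcal R_\ell(\zeta,p)$.** Here $p$ is a univariate polynomial of degree less than $h$, and the port $R$ is indexed by $\Omega_\ell$. An *$i$-fiber* of $R$ is obtained by fixing all pairs of the record except the $i$-th. For each $i$, every $i$-fiber must lie in $\mathcal L(\zeta,p(\xi_i))$.

**(S3) The system for one claim $a(\xi,\zeta)=v$.** There is one child $\mathcal R_\ell(\zeta,p)$ for each $p$ with $p(\xi)=v$. The port is the sum of their ports.

**(S4) The system $\mathcal K_\ell(\Gamma)$ for a set $\Gamma$ of claims.** The port must lie in the system (S3) of each claim in $\Gamma$.

**(S5) The system for an instruction.** For each $\alpha\in\mathbb F^d$ and $\omega\in\Omega$, there is a child $\mathcal K_{2k}(\Gamma_\alpha\cup\omega)$ with port $R_{\alpha,\omega}$. The claims $\Gamma_\alpha$ say that the symbols read equal $\alpha$. The port $M$ is indexed by $\Omega\times\Omega$ and satisfies
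$$M(\cdot,\omega)=\sum_\alpha R_{\alpha,\,\omega-\phi(\alpha)}.\tag{5}$$
Here $\omega-\phi(\alpha)$ is obtained by subtracting $\phi(\alpha)(\xi_i,\zeta_i)$ from each $v_i$.

**(S6) The composition of systems $\mathcal T$ and $\mathcal T'$ with ports on $\Omega\times\Omega$.** We take an array $Y$ on $\Omega^3$ and require
$$Y^{01}\in\mathcal T,\qquad Y^{12}\in\mathcal T',\qquad M=Y^{02}.$$
For a program $\Pi$ of height $0$, the system $\mathcal T(\Pi)$ is the composition of the systems of its instructions.

**(S7) The system $\mathcal T(\Pi)$ for positive height.** For each $\sigma=(j,u,j',u')\in\Omega_k$, we take an array $Y_\sigma$ on $\Omega^3$. If $j=1$, only entries with $\omega_1=\omega_0$ are present. With $Z(\omega,\sigma)$ standing for $Y^0_\sigma(\omega)$, the conditions are

$$Y_\sigma^{12}\in\mathcal T(\Pi_{j,u})\qquad\text{for all }\sigma,\tag{6}$$
$$\sum_{u,u'}Y^{02}_{(j,u,j',u')}=\sum_{u,u'}Y^{01}_{(j+1,u,j',u')}\qquad\text{for }j<L\text{ and all }j',\tag{7}$$
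$$M=\sum_{u,j',u'}Y^{02}_{(L,u,j',u')},\tag{8}$$
$$Z(\omega,\cdot)\in\mathcal K_k(\omega),\qquad Z(\cdot,\sigma)\in\mathcal K_{2k}(\sigma)\qquad\text{for all }\omega,\sigma.\tag{9}$$

In the central solutions of (S2)–(S7), every array is constant, and every child carries a multiple of its own central solution. The children in (S3) receive equal mass, as do those in (S5). In (S7), $|Y_\sigma|=Lq^{-2k}$. All the marginals that occur in the equations are then uniform, and the equations hold.

### 3.3. The LO problem

Let $\Pi$ have height $D$, and let $a$ be an initial state. We add a root with one own variable $\rho$. Its children are $\mathcal T(\Pi)$, with port $M$, and $q/2$ systems $\mathcal K_{2k}$ with ports $R_v$. The latter claim that the first symbol equals $v$, where $v$ ranges over the symbols with first bit $1$. The root equations are

$$|M|=1,\qquad \sum_\omega M(\omega,\cdot)=\sum_vR_v,\qquad \rho=\sum_{\omega\text{ false for }a}|M(\omega,\cdot)|.\tag{10}$$

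The central solution extends to the root, with equal masses $|R_v|$ and $\bar\rho=1-q^{-2k}$. Write all the equations as $H(z-\bar z)=0$. The entries of $H$ lie in $[-1,1]$, and $\bar z\le e$.

Order the variables so that every subtree occupies an interval and $\rho$ comes last. In (S7), sort the children (6) by $j$ in the order
$$1,3,5,\dots,L-1,\ 2,4,\dots,L.\tag{11}$$
For a row $r$ of $H$, let $I_r$ be the interval of the node that owns it. Each node owns $q^{O(1)}$ equations, and the tree has depth $D+O(1)$. Hence each index lies in at most $W=Dq^{O(1)}$ of these intervals.

Let $N=T^{2+8/h}q^{d+g+c_0}$, where the integer $c_0$ is sufficiently large in terms of $h$. Stage $t$ has the variable $x_t=z_t/\bar z_t$. It also has a variable $\pi_{r,t}$ for each $r$ such that $t\in I_r$ and $t$ is not the last index of $I_r$. Its equations are

$$\pi_{r,t}-\pi_{r,t-1}=\frac{H_{rt}\bar z_t}{2N}(x_t-1)\qquad\text{for all }r\text{ with }t\in I_r,\tag{12}$$

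where an undefined $\pi$ is the constant $1$. Finally, we append $LWN$ stages, each with one variable that is required to equal its predecessor, starting from $\rho/\bar\rho$.

All variables are nonnegative, and the all-one vector is feasible. Minimizing the sum of the variables gives a staircase problem (1) of width at most $W+1$.

## 4. Analysis of the construction

We assign to each system a *size*, which is an upper bound on its number of variables. A system of size $N'$ *admits* a probability vector $E$ if it has a nonnegative solution with port $E$ and
$$\sum_iz_i/\bar z_i\le N'.\tag{13}$$

The following rule will be used throughout. Divide the own variables and the children of a node into groups on which the central values, respectively masses, are constant. Give the children in a group a common size. Suppose that a solution uses nonnegative multiples of solutions satisfying (13) in the children, and gives each group the same total mass as the central solution. Then a group of variables contributes exactly its cardinality to (13), and a group of children contributes at most the sum of their sizes. So we may take the size of the node to be its number of own variables plus the sizes of its children.

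### 4.1. Analysis of the claim systems

**Lemma 1.** Let $\Gamma$ consist of at most $d+2k$ claims. Then $\mathcal K_\ell(\Gamma)$ has size $q^{g+O(1)}$ and admits $E^\ell_a$ whenever all the claims are true for $a$. If some claim is false for $a$, then the port $R$ of every nonnegative solution satisfies
$$R(\text{records true for }a)\le\eta^{\ell/k}|R|.$$

**Proof.** In (4), the solution with one weight $\lambda_f=1$ has port $G_f$ and $\sum z_i/\bar z_i=2q^g+q^2$. So (S1) admits $G_f$ with size $q^{g+1}$. For a true claim, put all the mass in (S3) on $p=a(\cdot,\zeta)$. Each $i$-fiber of $E_a^\ell$ is a multiple of $G_f$, where $f=a(\xi_i,\cdot)$ and $f(\zeta)=p(\xi_i)$. The size rule applies, with the $i$-fibers forming one group. This proves the first assertion.

Since $\bar G\le e/q$, the entries of $J_\omega$ lie in $[0,5/(4q^2)]$. Its mass is $1-1/(2q)$. Thus at most a fraction $2/q\le g/q$ of this mass lies on any one graph.

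Now let the claim $a(\xi,\zeta)=v$ be false, and consider a child $p$ in (S3). Since $p\ne a(\cdot,\zeta)$, we have $p(\xi_i)\ne a(\xi_i,\zeta)$ for at least $\ell-h+1$ indices $i$. For such an $i$, every $f$ in $\mathcal L(\zeta,p(\xi_i))$ differs from $a(\xi_i,\cdot)$ and agrees with it at fewer than $g$ points. Hence every $i$-fiber has at most a fraction $g/q$ of its mass on true pairs.

Restricting these coordinates to true pairs one at a time, we see that the fraction of mass on true records is at most $(g/q)^{\ell-h+1}$. This bound passes to the sum over $p$. Finally,
$$(g/q)^{k-h+1}\le q^{-(1-1/h)(h^2+3h+1)}\le q^{-h^2-1}=\eta,$$
and $2k-h+1\ge2(k-h+1)$. □

### 4.2. Analysis of the program systems

We say that a system *simulates a map $F$ with error $\delta$* if, for every state $a$, it admits $E_a\otimes E_{F(a)}$, and the port of every nonnegative solution satisfies

$$M(\text{true for }a\ \times\ \text{false for }F(a))\le\delta\,M(\text{false for }a\ \times\ \Omega).\tag{14}$$

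**Lemma 2.** If $\Pi$ has height $0$, then $\mathcal T(\Pi)$ has size $q^{d+g+O(1)}$ and simulates $\Pi$ with error $1/L$.

**Proof.** Consider one instruction $F$, and let $\alpha^*$ be the values that it reads from $a$. Put $R_{\alpha^*,\omega}=E_a(\omega)E_a$ and set the other children to zero. Then (5) gives $M=E_a\otimes E_{F(a)}$. The children form one group, so the size is $q^{d+g+O(1)}$.

Let $\omega$ be false for $F(a)$. Every child on the right of (5) has a claim that is false for $a$. It belongs to $\Gamma_\alpha$ if $\alpha\ne\alpha^*$, and to $\omega-\phi(\alpha^*)$ otherwise. By Lemma 1, at most a fraction $\eta^2$ of the mass of $M(\cdot,\omega)$ is true for $a$. Summing over these $\omega$ gives (14) with $\delta=2\eta^2$.

In (S6), the product of the three vectors $E$ along the computation is a solution to which the size rule applies. Suppose the two systems have errors $\delta$ and $\delta'$, and let $\theta$ be the mass with $\omega_0$ false. The mass with $\omega_0$ true and $\omega_1$ false is at most $\delta\theta$. Therefore the mass with $\omega_1$ true and $\omega_2$ false is at most $\delta'(1+\delta)\theta$. So the composition has error $(1+\delta)(1+\delta')-1$. The lemma follows because $(1+2\eta^2)^h-1\le1/L$ for large $q$. □

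The next lemma shows that the recursion multiplies the number of steps by $L$ without increasing the error.

**Lemma 3.** If $\Pi$ has height $i$, then $\mathcal T(\Pi)$ has size $q^{2ki+d+g+O(1)}$ and simulates $\Pi$ with error $1/L$.

**Proof.** We use induction on $i$. Fix $a_0$, and define $a_1,\dots,a_L$ by (3).

For $\sigma$ true for $a_0$, put
$$Y_\sigma=q^{-4h}E_{a_0}\otimes E_{a_{j-1}}\otimes E_{a_j},$$
except that for $j=1$ the first two records are one and the same sample from $E_{a_0}$. Put $Y_\sigma=0$ for the other $\sigma$. Then $Z=L\,E_{a_0}\otimes E^k_{a_0}$, and (6)–(9) hold with $M=E_{a_0}\otimes E_{a_L}$.

For the size rule, the entries of the arrays with the same $j$ form a group of mass $1$. The children in (6) form a group of mass $L$, and so does each of the two families in (9). The sizes therefore satisfy $N_i\le q^{2k}N_{i-1}+q^{g+O(1)}$, which gives the stated bound.

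Now take any nonnegative solution. In an array with index $j$, truth of $\omega_0$ and $\sigma$ refers to $a_0$, truth of $\omega_1$ to $a_{j-1}$, and truth of $\omega_2$ to $a_j$. Put $\theta=M(\text{false for }a_0\times\Omega)$. By (7) and (8), the arrays with any fixed index $j$ have total mass $\theta$ on false $\omega_0$. Summing over these arrays, define

- $b_j$ as the mass with $\omega_0$ true and $\omega_2$ false;
- $f_j$ as the mass with $\omega_0$ true and $\sigma$ false;
- $g_j$ as the mass with $\omega_0$ false and $\sigma$ true.

Put $b_0=0$. At index $j$, the mass with $\omega_0$ true and $\omega_1$ false is $b_{j-1}$. This follows from (7) for $j>1$, and from $\omega_1=\omega_0$ for $j=1$.

If $\sigma$ is true, then $u=u_j(a_0)$, so the program in (6) maps $a_{j-1}$ to $a_j$. The mass with $\sigma$ true and $\omega_1$ false is at most $b_{j-1}+g_j$. By induction, the mass with $\sigma,\omega_1$ true and $\omega_2$ false is at most $(b_{j-1}+g_j)/L$. Hence

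$$b_j\le b_{j-1}+f_j+\frac{b_{j-1}+g_j}{L}.\tag{15}$$

The rows of $Z$ with false $\omega$ have total mass $L\theta$. Applying Lemma 1 to these rows, and to the columns with false $\sigma$, we obtain
$$\sum_jg_j\le\eta L\theta,\qquad \sum_jf_j\le\frac{\eta^2}{1-\eta^2}L\theta\le2\eta^2L\theta.$$
It follows from (15) and (2) that
$$b_L\le\Big(1+\frac1L\Big)^L(2\eta^2L+\eta)\theta\le3\Big(\frac2{q^2}+\frac1q\Big)\frac\theta L\le\frac\theta L.$$
By (8), this is (14). □

### 4.3. Analysis of the LO problem

**Lemma 4.** For every vector $b$, the equation $Hz=b$ has a solution, unrestricted in sign, with $\|z\|_\infty\le q^{O(D)}\|b\|_\infty$.

**Proof.** We proceed from the root downward. It suffices to solve the equations of a node for any prescribed port and right-hand side, losing a factor $q^{O(1)}$.

At the root, choose $M$, then one of the $R_v$, and then $\rho$. In (S2) and (S4), each equation determines a separate entry of a child's port. In (S3), use one child, and in (S5) use the children with one value of $\alpha$. Set the other ports to zero.

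In (S6), choose $Y$ with support in $\omega_1=\omega_0$ and with the required marginal $Y^{02}$. In (S7), use such arrays to solve (8), and then (7) for $j=L-1,\dots,1$. Their one-norms grow only additively in this process. In both cases, the remaining equations determine the ports of the children.

Finally, consider (S1). Let $J$ be the average of the $J_\omega$. Any vector can be written as $\gamma J+v$ with $e^Tv=0$, and it equals $\sum_\omega(\gamma q^{-2}+4q^2v_\omega)J_\omega$. These coefficients are within a factor $q^{O(1)}$ of the maximum norm of the vector. □

**Proposition 1.** The problem of Sect. 3.3 has the following properties.

1. Its width is at most $Dq^{O(1)}$, and $T^{2+8/h}q^{d+g}\le n\le DT^{2+8/h}q^{d+g+O(1)}$.
2. It is $O(1)$-regular, and its coefficients are rationals with $O(\log n)$ bits.
3. If the answer of $\Pi$ on $a$ is $1$, then $\mathrm{opt}\le n/8$. Otherwise, $\mathrm{opt}\ge7n/8$.

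**Proof.** Since $q^{2kD}=T^{2+8/h}$, Lemmas 1 and 3 show that $N$ bounds the size of the whole tree. Hence $LWN\le n\le(L+2)WN$, which proves the first part.

The central values other than $\bar\rho$ are powers of two, and all central values are at least $q^{-d-g-O(D)}=n^{-O(1)}$. The coefficients in (4) are dyadic with $O(g\log q)$ bits. This gives the bound on the bit length.

Given a right-hand side for $Ax=b$, sum the equations (12) over each $I_r$ and solve the resulting system by Lemma 4. The variables $\pi$ and the appended variables are then found by partial summation. The solution has norm at most $n^{O(1)}\|b\|$, so the problem is $O(1)$-regular.

If the answer is $1$, Lemmas 1 and 3 give a solution of (10) with $M=E_a\otimes E_{\Pi(a)}$, $\rho=0$ and $\sum_tx_t\le N$. Then $\sum_t|x_t-1|\le2N$, so (12) gives $0\le\pi_{r,t}\le2$. The appended variables are zero. Thus $\mathrm{opt}\le3WN\le3n/L$.

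Suppose that the answer is $0$. Summing (12) shows that every feasible point gives a nonnegative solution of $H(z-\bar z)=0$. By Lemma 1 and (10), at most $\eta^2$ of the mass of $M$ has a second record that is true for $\Pi(a)$. Together with Lemma 3, this gives $1-\rho\le\eta^2+1/L\le2/L$. Therefore
$$\mathrm{opt}\ge LWN(1-2/L)\ge n(1-4/L).$$
Since $L\ge32$, the proof is complete. □

## 5. Complexity bounds

### 5.1. The lower bound for sweep methods

The programs of height $0$ within $\Pi$ are indexed by sequences of $D$ pairs $(j,u)$. There are $T^2$ of them, and different steps of an execution use different ones. Each has $q^{8hD}$ *copies* in the LO problem, one for each sequence of pairs $(j',u')$. A copy occupies an interval of stages.

**Lemma 5.** Take consecutive steps of an execution, and choose one copy of the program of each step. If these copies occur from left to right, or from right to left, then the number of steps is at most $(2q^{8h})^D$.

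**Proof.** We use induction on the height; the assertion is clear at height $0$. By (11), the children with index $j+1$ never lie between those with indices $j$ and $j+2$. So the steps belong to at most two values of $j$. For each of them, the execution determines $u$, which leaves $q^{8h}$ children. Each child occupies an interval, so the steps assigned to it are consecutive steps of its program. The induction hypothesis applies to them. □

Consider a nonempty set $\mathcal S$ of tables with entries in an alphabet of size $m$. Some positions are marked as *fixed*, and all members of $\mathcal S$ agree there. Let $1<\kappa<m$. We call $\mathcal S$ *dense* if a uniformly random member takes any prescribed values at any $r$ unfixed positions with probability at most $(\kappa/m)^r$. The following partition is that of [12], with a count of its parts.

**Lemma 6.** The set $\mathcal S$ can be partitioned into dense sets, each with possibly more fixed positions, such that at most $(1+\ln|\mathcal S|)(m/\kappa)^r$ parts have exactly $r$ newly fixed positions.

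**Proof.** Choose a maximal set $I$ of unfixed positions, possibly empty, on which some assignment has frequency at least $(\kappa/m)^{|I|}$. Remove the tables with this assignment as one part, and fix $I$ in that part. By maximality, the part is dense. Repeat with the remaining tables.

Each part with $|I|=r$ removes at least a fraction $p=(\kappa/m)^r$ of what remains. If there are $t$ such parts, then $|\mathcal S|\exp(-p(t-1))\ge1$. This gives the bound. □

**Theorem 1.** For every $\epsilon>0$ there are constants $c,\gamma>0$ with the following property. For infinitely many $n$, there is a family of $c$-regular staircase problems (1), with $n$ variables and width at most $(\log n)^c$, on which every sweep method with $B\le n^\gamma$ needs at least $n^{1/3-\epsilon}$ passes to estimate $\mathrm{opt}$ with probability at least $2/3$.

**Proof.** *The family.* Let $C$ be a large even constant, and put
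$$h=C^2,\qquad d=(C^4+12C^3)D,\qquad g=2d/C.$$
Let $q$ be the least power of two with $q\ge g^h$, and let $D\to\infty$. Then $q=D^{O(1)}$, and both $q$ and $2^D$ are $T^{o(1)}$. Put $m=q^d=T^{1+12/C}$. By Proposition 1, the width is polylogarithmic in $n$, and

$$n\le T^{\,2+8/C^2+(1+12/C)(1+2/C)+o(1)}.\tag{16}$$

We may assume that $n\le T^4$. With $\gamma=1/(4C)$, we then have $B\le T^{1/C}$.

A state has $hg=2Cd$ symbols. We regard it as $2C$ words in the field $\mathbb K$ of order $m$. Fix a $C\times C$ Cauchy matrix $G$ over $\mathbb K$; all its square submatrices are nonsingular. Give each of the $T^2$ programs of height $0$ an independent, uniformly random table $f:\{1,\dots,C\}\times\mathbb K\to\mathbb K$. On states whose last $C$ words are zero, the program acts by

$$(v_1,\dots,v_C)^T\longmapsto G\,\big(f(1,v_1),\dots,f(C,v_C)\big)^T.\tag{17}$$

This takes $2C\le h$ instructions. The $i$-th reads and clears $v_i$, and adds $f(i,v_i)$ times column $i$ of $G$ to the last $C$ words. Another $C$ instructions move these words back. The initial state is zero.

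The stage sizes do not depend on the tables. The equations of a stage inside a copy depend only on the table of that copy, and all other stages are the same throughout the family.

By Proposition 1, an estimate of $\mathrm{opt}$ determines the answer. Suppose that a sweep method succeeds with

$$S<T/(2q^{8h})^D\tag{18}$$

passes. After fixing its random bits, we obtain a deterministic method that finds the answer with probability at least $2/3$ over the tables.

*A public protocol.* Assign a player to each table. This player simulates the stages in all copies of that table and announces each message that leaves a copy. We call such an event a *turn*. Everybody can simulate the remaining stages, including the last one. By (18), each player has fewer than $T$ turns.

We add further announcements. Call the table of the first step *current*. When the owner of the current table has a turn, the owner first announces the $C$ values needed in (17). The next state becomes public, and the table of the next step becomes current. At the end of every turn, the speaker applies Lemma 6, with $\kappa=1+1/(10C)$, to the set of its tables consistent with the announcements. It then announces the part that contains its table.

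Each announcement depends only on earlier announcements and on the speaker's table. Therefore, between turns, the tables are conditionally independent and uniform on dense sets.

By Lemma 5 and (18), fewer than $T$ steps have been announced when the method gives its output. We let the owners of the remaining steps announce their $C$ values in order, with no further messages or partitions.

*Few positions become fixed.* Consider one player and condition on all the other tables. The announcements of this player determine the whole transcript. Suppose that it fixes $r_i$ new positions in its $i$-th turn, and put $r=\sum r_i$.

For large $D$, we have $1+\ln(m^{Cm})\le m^2$ and $Cm+1\le m^2$. So there are at most $m^{2T}$ sequences $(r_i)$. By Lemma 6, each sequence corresponds to at most $(2^Bm^{C+2})^T(m/\kappa)^r$ transcripts. Each such transcript prescribes $r$ table entries and so has probability at most $m^{-r}$. With $r_0=T^{1+2/C}$, we obtain
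$$\Pr[r\ge r_0]\le(2^Bm^{C+4})^T\kappa^{-r_0}\le\exp(-T)$$
for large $D$. Thus, with probability $1-o(1)$, all $T^2$ tables have fewer than $r_0$ fixed positions at all times.

*The next step remains unpredictable.* Call a step *fresh* if more than $C/2$ of its queried positions are unfixed when its table becomes current. These positions remain unfixed until the values are announced, since the owner has no turn in between. The first step is fresh.

Condition on a transcript just before the values of a fresh step are announced, and suppose that every table has fewer than $r_0$ fixed positions. The joint distribution of the unfixed queried values is pointwise at most $\kappa^C<2$ times the uniform distribution. Under the uniform distribution, any $C/2$ coordinates of the new state (17) are independent and uniform, because the corresponding submatrix of $G$ has full row rank.

We take a union bound over the next table and over the sets of $C/2$ coordinates. The probability that the next step is not fresh is at most
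$$2\cdot T^2\cdot2^C(r_0/m)^{C/2}=2^{C+1}T^{-3}.$$
Hence all steps are fresh with probability $1-o(1)$.

If the last step is fresh, the same comparison shows that the answer takes either value with conditional probability at most $\kappa^C/2<0.56$. The output of the method is already determined at that moment. Its success probability is therefore at most $0.56+o(1)$, a contradiction.

Thus (18) is impossible, and $S\ge T^{1-8/C^2-o(1)}$. By (16), this exceeds $n^{1/3-\epsilon}$ when $C$ and then $D$ are large enough. □

**Corollary 1.** Consider a deterministic or randomized IPM that starts at $(e,0,e)$ and works with numbers of $n^{o(1)}$ bits. Suppose that each iteration consists of $n^{o(1)}$ operations from Remark 2. For every $\epsilon>0$ and infinitely many $n$, it needs at least $n^{1/3-\epsilon}$ iterations to halve the gap with probability $2/3$ on some polynomially conditioned staircase problem of polylogarithmic width.

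**Proof.** On the families of Theorem 1, an iteration takes $n^{o(1)}$ passes with $B=n^{o(1)}$. The objective values are computed in $O(1)$ further passes. Apply Theorem 1 with $\epsilon/2$. □

### 5.2. A matching upper bound

We use standard facts from [17, Ch. 4] and [18]. Every convex body in $\mathbb R^r$ has an $O(r)$-self-concordant barrier, and barrier parameters add under intersection. Let $F$ be a $\nu$-self-concordant barrier with local norm $\|\cdot\|_z$. The open local unit ball at $z$ lies in the domain. For $u,z$ in the domain,

$$\nabla F(z)^T(u-z)\le\nu,\qquad(\nabla F(u)-\nabla F(z))^T(u-z)\ge\frac{\|u-z\|_z^2}{1+\|u-z\|_z}.\tag{19}$$

A path $\nabla F(z)=tv$ can be followed within a small constant local distance, using one Newton step for each change of $t$ by a factor $1\pm\Theta(\nu^{-1/2})$. Errors of sufficiently small constant local norm are allowed in these steps.

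**Theorem 2.** Fix $c$. There is a deterministic sweep method with $B=O(w^2\log n)$ that computes $\mathrm{opt}$ to within $1$ for every $c$-regular staircase problem of width $w\le n$, using $O((wn)^{1/3}\log n)$ passes.

**Proof.** An optimal dual solution has $e^Ts=n-\mathrm{opt}\le n$. Hence $\|y\|\le\Lambda:=2n^{c+1}$. For $x\ge0$,
$$e^Tx+\Lambda\|A(x-e)\|_1\ge e^Tx-y^TA(x-e)=s^Tx+\mathrm{opt}\ge\mathrm{opt}.$$
So $\mathrm{opt}$ is the minimum of the left-hand side over $[0,n]^n$. Rounding $A$ to $O(\log n)$ bits changes this minimum by at most $1/4$.

Group the stages into blocks of $\lambda=\lceil(wn)^{1/3}\rceil$ stages. In $O(\lambda)$ passes, the last processor of each block collects the rounded data of its block. Let $z_j$ be the variables of the last stage of block $j$. Minimizing the terms of this block over its other variables gives a convex function $f_j(z_{j-1},z_j)$. Its values lie in $[0,V]$, for a known $V=n^{O(1)}$. We must minimize $\sum_jt_j$ subject to
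$$0\le z_{j-1},z_j\le ne,\qquad f_j(z_{j-1},z_j)\le t_j\le V+2.$$

The conditions of one block define a convex body of dimension at most $2w+1$. Its processor can evaluate an $O(w)$-self-concordant barrier for this body, since local computation is free. The sum $F$ of these barriers has parameter $\nu=O(w\lceil n/\lambda\rceil)$. Its domain has diameter $n^{O(1)}$ and contains the open unit ball around the known point $z^0$ with $z_j=e$ and $t_j=V+1$.

First follow the path with $v=\nabla F(z^0)$ from $t=1$ down to $t=n^{-O(1)}$. Then follow the path whose $v$ is minus the objective vector, from $t=n^{-O(1)}$ up to $t=O(\nu)$. The switch is valid because both points are close to the analytic center. We obtain the minimum to within $1/4$ in $O(\sqrt\nu\log n)$ Newton steps.

It remains to bound the messages. On both paths, $\|\nabla F(z)\|\le n^{O(1)}$. If $\|u-z^0\|\le1/2$, the first inequality in (19) gives $\|\nabla F(u)\|\le2\nu$. The second then gives $\|u-z\|_z\le n^{O(1)}$, so $\nabla^2F(z)\preceq n^{O(1)}I$. The diameter bound gives $\nabla^2F(z)\succeq n^{-O(1)}I$. Up to constant factors, these bounds also hold at the iterates.

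Each Newton system is block tridiagonal. A forward pass sends Schur complements and reduced right-hand sides, and a backward pass sends the increments of the $z_j$. Rounding a forward message perturbs the matrix and the right-hand side by the rounding error. Rounding a backward message perturbs the right-hand side by at most $n^{O(1)}$ times that error. By the Hessian bounds, $O(\log n)$ bits per number suffice.

A final pass sums the $t_j$. The number of passes is $O(\lambda+\sqrt\nu\log n)$, as claimed. □

### 5.3. Methods with unrestricted communication

A *bit program* is a sequence of assignments, each of which overwrites one memory bit by a function of two memory bits. Its input is the initial memory, and its output is the first bit at the end. Circuits below are Boolean, have fan-in two, and need not be uniform.

**Theorem 3.** Let $0\le\alpha<1/2$ and $c$ be constants. Suppose that $\mathrm{opt}$ can be estimated for staircase problems (1) with $n$ variables, width $w$ and input length $I$ by circuits of size $I^c$ and depth $n^\alpha(w\log I)^c$. Then, for every constant $C$ and all large $T_0$, every bit program of length $T_0$ on at most $C\log T_0$ bits is computed by a circuit of size $T_0^{9c+1}$ and depth $T_0^{\alpha+1/2}$.

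**Proof.** Choose $h>8+C$ so large that $\alpha(2+(8+C)/h)<\alpha+1/2$. Let $q$ be the least power of two with $q\ge(C\log T_0)^h$, and put
$$g=\Big\lceil\frac{C\log T_0}{h\log q}\Big\rceil,\qquad d=3,\qquad D=\lceil\log_LT_0\rceil.$$
The memory fits into a state, and an assignment is one instruction. After padding, the bit program is a program of height $D$ whose subprograms do not depend on the indices $u$.

We have $T\le LT_0$ and $q^g\le qT_0^{C/h}$. Proposition 1 therefore gives a problem of polylogarithmic width with
$$n\le T_0^{2+(8+C)/h+o(1)},\qquad I\le n^3\le T_0^9.$$

The initial memory affects only the coefficients that come from the last equation of (10). Each of these takes one of two fixed values, according to whether a record is true for the initial state. This is decided by parities of the input bits, using circuits of polylogarithmic total size. All other data can be built into the circuit. Applying the assumed circuit and comparing its estimate with $n/2$ gives the answer within the stated size and depth. □

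**Remark 3.** The point of Theorem 3 is that the size exponent does not depend on $C$, whereas tabulating all states takes size $T_0^{C+O(1)}$. Its conclusion would give a polynomial parallel speedup for iterating any function with a small state, using far fewer gates than there are states. We know of no such speedup, but we cannot rule it out. If none exists, the exponent $1/2$ in the iteration bound of [1] cannot be lowered, even for staircase problems of polylogarithmic width, by any method whose iterations have polynomial size and polylogarithmic depth.

## 6. Conclusions

Staircase structure makes each Newton system cheap, but it does not guarantee few iterations. For polylogarithmic width and a polynomially bounded condition number, $1/3$ is the exact exponent of the number of passes with short messages needed to estimate the optimal value. The lower bound applies to halving the gap from an exactly central point, whatever neighborhood and corrector directions are used. For parallel methods with unrestricted communication, the exponent $1/2$ is necessary under the assumption in Remark 3.

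Two questions remain open. Our problems have width $(\log n)^c$, with $c$ depending on $\epsilon$, and we do not know whether constant width is enough. Moreover, the method of Theorem 2 needs large memory and heavy computation at some stages. An unconditional bound near $\sqrt n$ may hold when every stage has only polylogarithmic memory.
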